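# BREGMAN FUNCTIONS WITH QUASICONVEX DISTANCES: EXISTENCE IN THE PLANE AND NONEXISTENCE IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The convergence theorem of Iusem and Solodov for a Newton-type method with Armijo search requires a boundary coercive Bregman function whose distance is quasiconvex in the second argument. We ask which feasible sets carry such a function. Our functions are continuous and strictly convex on the closed set, with a continuous positive definite Hessian in its interior. We omit the two Bregman axioms that the convergence proof does not use, one of which holds on a compact set only if it is a polytope. We prove that every closed convex planar set with nonempty interior carries such a function. For compact sets it is an explicit integral of entropies of triangles. In every dimension $n\ge3$ we construct a compact convex set with nonempty interior that carries none.

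**Key words.** Bregman functions, quasiconvexity, boundary coercivity, interior point methods

**AMS subject classifications.** 90C25, 26B25, 52A41

## 1 Introduction

Let $C\subset\mathbb R^n$ be a closed convex set with nonempty interior $C^0$, and consider the problem
$$\min_{x\in C}f(x).$$
Algorithm 3.1 of Iusem and Solodov [7] minimizes a regularized quadratic model of $f$ plus a multiple of $D_g(\cdot,x^i)$, where
$$D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$
It then chooses $x^{i+1}$ on the segment from $x^i$ to the minimizer. The constraints enter only through $g$, whose gradient must diverge on $\partial C$. To compare $x^{i+1}$ with the ends of the segment, Theorem 4.2 of [7] assumes that $D_g(x,\cdot)$ is quasiconvex. Its authors observe that this is a severe restriction on $g$. We ask whether it is also a restriction on $C$.

Suitable functions are known for special sets. For boxes, polyhedra and balls, [7] refers to [3]. Bounded spectrahedra are covered by the convexity of the matrix relative entropy [12]. In these examples $D_g(x,\cdot)$ is convex, a property characterized by Bauschke and Borwein [2]. The closest general result we know on the shape of $C$ is due to Pauwels [15]. It concerns a different requirement, continuity of the distance at the boundary.

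The answer depends on the dimension. *For the class of functions defined in Section 2, the hypothesis can be met on every $C\subset\mathbb R^n$ if and only if $n\le2$.*

The planar construction borrows from Kähler geometry. There, convex potentials on polygons are obtained by superposing axisymmetric harmonic functions [6, 11, 8, 5, 1], and Zhou [18] writes the toric Gibbons–Hawking potential as a sum of entropies. We adapt this superposition to arbitrary compact convex sets. The main new step is an identity showing that the result satisfies the weak Ma–Trudinger–Wang inequality [14].

In dimension three, we show that one extra variable forces quasiconvexity to become convexity at small scales. This resembles the behavior of separable quasiconvex functions [4], but we assume no separability. On a suitable self-similar set, the rescaled Hessian then decays geometrically along a sequence approaching the boundary, and the gradient stays bounded.

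Section 2 gives the definitions and a criterion for quasiconvexity. Section 3 states the constructions and the results, which are proved in Sections 4 and 5. Section 6 discusses consequences and limitations.

## 2 Bregman Functions

A *convex body* is a compact convex set with nonempty interior. For a symmetric matrix $M$ we write $M[v]:=\langle Mv,v\rangle$, and $\preceq$ denotes the semidefinite order. Keeping the labels of [7], we call $g:C\to\mathbb R$ *admissible* if the following hold.

**B1.** $g$ is $C^2$ on $C^0$, with positive definite Hessian.

**B2.** $g$ is continuous and strictly convex on $C$.

**B6.** If $y^k\in C^0$ converge to a point of $\partial C$, then $\langle\nabla g(y^k),x-y^k\rangle\to-\infty$ for every $x\in C^0$.

**Q.** $D_g(x,\cdot)$ is quasiconvex on $C^0$ for every $x\in C^0$.

Under B2, condition B6 says that $D_g(x,y^k)\to\infty$.

Three other axioms appear in [7]. Axiom B5 follows from B2 [16]. Axiom B3, boundedness of level sets, is automatic for compact $C$. Axiom B4 asks that $D_g(y,y^k)\to0$ whenever $y^k\to y$. For a convex body and a function satisfying B1, B2 and B6, it holds exactly when $C$ is a polytope [15, Theorem 1]. The convergence proofs in [7] use neither B3 nor B4.

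**Example 2.1.** The functions $t^2$, $t\log t$ and $t\log t+(1-t)\log(1-t)$ are admissible on $\mathbb R$, $[0,\infty)$ and $[0,1]$, respectively, and $D_g(x,\cdot)$ is convex for each. Their separable sums are therefore admissible on products of intervals.

**Lemma 2.1** *Let $\pi=L/\ell$ be an injective projective map on an open convex set, where $L$ and $\ell>0$ are affine. Let $\tilde g$ be $C^2$ on its image, and put $g:=\ell\cdot(\tilde g\circ\pi)$. Then*
$$D_g(x,y)=\ell(x)D_{\tilde g}(\pi x,\pi y),\qquad \nabla^2g(y)[v]=\ell(y)\,\nabla^2\tilde g(\pi y)[\pi'(y)v].$$

**Proof.** If $A$ is the affine function tangent to $\tilde g$ at $\pi y$, then $\ell\cdot(A\circ\pi)$ is affine and tangent to $g$ at $y$. This gives the first formula. Expanding it to second order at $x=y$ gives the second. ∎

Under B1, define the norm $|\xi|_y:=(\nabla^2g(y)^{-1}[\xi])^{1/2}$. When $x$ and $y$ are given, write $y_t:=(1-t)x+ty$. The next lemma is in the spirit of Loeper's relation between curvature and convexity of level sets [13].

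**Lemma 2.2** *Assume B1. Then Q implies*
$$t\,|\xi|_y^2\le|\xi|_{y_t}^2\qquad(x\in C,\ y\in C^0,\ \xi\perp y-x,\ 0<t\le1).\tag{2.1}$$
*The converse holds if $C$ is compact and B2 and B6 are satisfied.*

**Proof.** By continuity it suffices to consider $x\in C^0$. Normalize so that $x=0$ and $g(0)=0$. Near any given nonzero point, choose linear coordinates with $y_n>0$ and write $y=(v,1)/w$. For $G(v,w):=wg(y)$ we have
$$G_w=-D_g(0,y),\qquad \nabla^2G[(a,b)]=y_n\nabla^2g(y)[(a,0)-by].$$
Thus $G_{ww}>0$, and $G_w=p$ has a local $C^1$ solution $w=\omega(v,p)$ that increases with $p$.

The function $F(v,p):=G(v,\omega)-p\omega$ satisfies $F_p=-\omega$ and $F_v=G_v$. Hence it is $C^2$, and
$$F_{vv}[a]=y_n\min_b\nabla^2g(y)[(a,0)-by].$$
This is a quadratic form on $\mathbb R^n/\mathbb Ry$, and its dual form on $y^\perp$ is $|\xi|_y^2/y_n$. Therefore (2.1) says that $F_{vv}$ is nonincreasing in $p$. Equivalently,
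$$F(\cdot,p_1)-F(\cdot,p_2)=\int_{p_1}^{p_2}\omega(\cdot,p)\,dp$$
is convex whenever $p_1<p_2$. This holds if and only if every $\omega(\cdot,p)$ is convex.

Locally, $\{D_g(0,\cdot)\le-p\}$ is the set $\{w\ge\omega(v,p)\}$, and our change of variables is projective. So (2.1) is equivalent to local convexity of all the level sets $\{D_g(0,\cdot)\le\delta\}$. This proves the first assertion.

Under the additional assumptions these sets are compact, and they are star-shaped about $0$. A closed, connected, locally convex subset of $\mathbb R^n$ is convex [17], so Q follows. ∎

## 3 Statement of Results

Let $C\subset\mathbb R^2$ be a convex body. After a similarity, $(0,0)$ and $(1,0)$ are the ends of a diameter. Then $C$ lies in the unit discs centered at these points, so
$$C=\{(z,w):0\le z\le1,\ -\phi_-(z)\le w\le\phi_+(z)\},$$
where $\phi_\pm$ are concave and
$$0\le\phi_\pm(z)\le\sqrt{2\min\{z,1-z\}}.\tag{3.1}$$

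Let $m$ be the measure on pairs $(s,\sigma)\in(0,1)\times\{\pm1\}$ whose part $m_\sigma$ with sign $\sigma$ is $-\phi_\sigma''/2$. For $z\in[0,1]$ and $\tau\in[-1,1]$, consider the triangle with sides
$$\alpha:=z(1-s),\qquad\beta:=s(1-z),\qquad r:=\sqrt{\alpha^2+\beta^2-2\sigma\tau\alpha\beta}.$$
Put
$$\ell_1:=\alpha+\beta-r,\quad\ell_2:=r+\alpha-\beta,\quad\ell_3:=r-\alpha+\beta,\quad\ell_0:=\ell_1+\ell_2+\ell_3,$$
and $E:=\frac12\sum_{j=1}^3\ell_j\log(\ell_j/\ell_0)$, with $0\log0=0$. Define $\Phi$ and $g$ by
$$\Phi(z,\tau):=\int\sigma\ell_1\,dm,\qquad g(z,\Phi(z,\tau)):=\int E\,dm.\tag{3.2}$$
For a polygon these integrals are finite sums.

**Theorem 3.1** *For every planar convex body $C$, formula (3.2) defines an admissible function on $C$. It is $C^\infty$ on $C^0$, and $y\mapsto|\xi|_y^2$ is concave on every segment in $C^0$ orthogonal to $\xi$.*

**Corollary 3.1** *Every closed convex set with nonempty interior in $\mathbb R$ or $\mathbb R^2$ carries an admissible function.*

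For the counterexample, fix $R:=10^6$ and $\varepsilon:=R^{-2}$. Let $\mu$ be the law of $\sum_{0\le j<N}\pm\varepsilon^j$, where the signs are fair, $\Pr(N=k)=2^{-k-1}$ for $k\ge0$, and all variables are independent. Define
$$\phi(z):=\int|z-s|\,d\mu(s),\qquad K:=\{y\in\mathbb R^2:\phi(y_1)\le y_2\le R^2\}.$$

**Theorem 3.2** *For $n\ge3$, the convex body $K\times[-1,1]^{n-2}$ carries no admissible function.*

## 4 Analysis of the Planar Construction

Throughout this section,
$$\kappa:=s(1-s),\qquad\zeta:=z(1-z),\qquad V:=\int\frac\kappa r\,dm.$$

**Lemma 4.1** *Formula (3.2) defines a continuous function on $C$. The map $(z,\tau)\mapsto(z,\Phi)$ is a $C^\infty$ diffeomorphism from $(0,1)\times(-1,1)$ onto $C^0$, and $\Phi_\tau=\zeta V$.*

**Proof.** The Green function of $-d^2/dz^2$ on $(0,1)$ is $\min\{\alpha,\beta\}$. Hence
$$\phi_\sigma(z)=2\int\min\{\alpha,\beta\}\,dm_\sigma.\tag{4.1}$$
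For $z\le1/4$ this gives $z\,m_\sigma([z,2z])\le\phi_\sigma(z)\le\sqrt{2z}$, by (3.1). A symmetric estimate holds near $1$. Summing over dyadic intervals, we obtain $\int\kappa^{3/4}dm<\infty$.

The sum of $\ell_1$ and one of $\ell_2,\ell_3$ equals $2\min\{\alpha,\beta\}\le2\kappa$. Since $\ell_0\le2$, these two terms contribute $O(\kappa^{3/4})$ to $E$. The remaining index $j$ satisfies $\ell_j\log(\ell_0/\ell_j)\le\ell_0-\ell_j\le2\kappa$. By dominated convergence, both integrals in (3.2) are continuous on $[0,1]\times[-1,1]$. They vanish for $z=0$ and $z=1$.

On compact subsets of $(0,1)\times(-1,1)$, the side $r$ is bounded away from zero uniformly in $s$. Moreover,
$$\ell_1=2\kappa\zeta(1+\sigma\tau)/\ell_0 .$$
Thus $\ell_1$, $\kappa/r$ and each of their derivatives are locally $O(\kappa)$. We may therefore differentiate $\Phi$ and $V$ under the integral sign. Since $r_\tau=-\sigma\kappa\zeta/r$, we get $\Phi_\tau=\zeta V>0$.

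By (4.1), $\Phi(z,\pm1)=\pm\phi_\pm(z)$, which proves the diffeomorphism assertion. The closed rectangle is mapped continuously onto $C$, and only its two vertical sides are collapsed. As $\int E\,dm$ vanishes on those sides, $g$ is well defined and continuous. ∎

**Lemma 4.2** *The function $g$ is $C^\infty$ on $C^0$ and satisfies B1, B2 and B6. At the point $y=(z,\Phi(z,\tau))$,*
$$|\xi|_y^2=\frac\zeta V(\xi_1+\Phi_z\xi_2)^2+(1-\tau^2)\zeta V\xi_2^2.\tag{4.2}$$

**Proof.** Let $\hat\alpha,\hat\beta,\hat r$ be the angles opposite $\alpha,\beta,r$, and use $p:=\operatorname{artanh}\tau$ in place of $\tau$. Since $\cos\hat r=\sigma\tau$, we have $\log\tan(\hat r/2)=-\sigma p$. The half-angle formulas, such as $\tan^2(\hat r/2)=\ell_2\ell_3/(\ell_0\ell_1)$, give
$$dE=\log\tan(\hat\alpha/2)\,d\alpha+\log\tan(\hat\beta/2)\,d\beta-\sigma p\,dr.$$
Hence $\psi:=E-\sigma p\ell_1$ satisfies $\psi_p=-\sigma\ell_1$ and
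$$\psi_z=\big(\log\tan(\hat\alpha/2)-\sigma p\big)\alpha_z+\big(\log\tan(\hat\beta/2)-\sigma p\big)\beta_z .$$

Keep $p$, and thus $\hat r$, fixed. Differentiate $\cot\hat\alpha=(\beta/\alpha-\cos\hat r)/\sin\hat r$, using $\alpha_z\beta-\alpha\beta_z=\kappa$ and the law of sines. This yields $\hat\alpha_z=-\hat\beta_z=\kappa\sin\hat r/r^2$. Therefore
$$\psi_{zz}=\frac\kappa r\Big(\frac{\alpha_z}\alpha-\frac{\beta_z}\beta\Big)=\frac\kappa{\zeta r}.$$

Locally, $\psi=O(\kappa^{3/4})$, while $\psi_p$, $\psi_{zz}$ and their derivatives are $O(\kappa)$. Taylor's formula then gives $\psi_z=O(\kappa^{3/4})$. So $\Psi:=\int\psi\,dm$ is $C^\infty$, with $\Psi_p=-\Phi$ and $\Psi_{zz}=V/\zeta$.

From $g(z,\Phi)=\Psi+p\Phi$ we obtain $\nabla g=(\Psi_z,p)$ and
$$\nabla^2g[v]=\frac V\zeta v_1^2+\frac{(v_2-\Phi_zv_1)^2}{(1-\tau^2)\zeta V}.$$
This proves B1 and (4.2).

Since $r\le1$, we have $V\ge V_0:=\int\kappa\,dm>0$. Thus $g-2V_0z^2$ is convex on $C^0$, and by continuity on $C$. It follows that $g$ is strictly convex on nonvertical segments. Every nondegenerate open vertical segment in $C$ lies in $C^0$, so B2 holds.

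Finally,
$$|\Psi_z(z,p)-\Psi_z(1/2,p)|\ge V_0\,|\log(z/(1-z))|.$$
A bound on $\nabla g=(\Psi_z,p)$ therefore confines $(z,\tau)$ to a compact subset of the open rectangle. Hence $\|\nabla g(y)\|\to\infty$ as $y\to\partial C$. If the ball of radius $\delta$ about $x$ lies in $C$, convexity gives
$$\langle\nabla g(y),x-y\rangle+\delta\|\nabla g(y)\|\le\max g-\min g,$$
and B6 follows. ∎

**Lemma 4.3** *The function $y\mapsto|\xi|_y^2$ is concave on each segment in $C^0$ orthogonal to $\xi$.*

**Proof.** By continuity we may assume that the segment lies on a line $w=kz+b$ and that $\xi=(-k,1)$. Along it $\tau=\tau(z)$, with $\Phi_z+\zeta V\tau'=k$. By (4.2),
$$a:=|\xi|_y^2=\zeta V(1-\tau^2+\zeta^2\tau'^2).$$

Set $t:=z/(1-z)$, and let dots denote derivatives in $t$. A function is concave (or affine) in $z$ exactly when its quotient by $1-z$ is concave (or affine) in $t$. Introduce
$$c:=\frac{\sigma s}{1-s},\qquad q:=t\tau,\qquad\rho:=\sqrt{t^2-2cq+c^2},\qquad W:=t-2q\dot q+t\dot q^2.$$
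Then $r=(1-z)(1-s)\rho$ and $\zeta\tau'=t\dot\tau=\dot q-\tau$. Consequently,
$$\frac a{1-z}=\int\frac W\rho\,s\,dm,\qquad\frac\Phi{1-z}=\int\sigma\big((1-s)(t-\rho)+s\big)\,dm.$$
The bounds in the proof of Lemma 4.1 allow repeated differentiation of both integrals. The second is affine in $t$. With $\chi:=\ddot\rho/c$, this gives
$$\int\chi\,s\,dm=0,\qquad\int\dot\chi\,s\,dm=0.\tag{4.3}$$

Substituting $c\dot q=t-\rho\dot\rho$ and $2cq=t^2+c^2-\rho^2$ into $W$, we find
$$c^2\,\frac W\rho=(t\dot\rho-\rho)(\rho\dot\rho-t)+c^2\dot\rho .$$
Differentiating once,
$$c^2\frac d{dt}\frac W\rho=(t\dot\rho-\rho)(\dot\rho^2-1)+2c(q-t\dot q)\ddot\rho .$$
Since $\dot\rho^2=1-c\ddot q-\rho\ddot\rho$, the first term on the right has derivative
$$\ddot\rho\,(3t\dot\rho^2-t-2\rho\dot\rho)=-3t\rho\ddot\rho^2+c(2\dot q-3t\ddot q)\ddot\rho .$$
We arrive at the identity
$$\frac{d^2}{dt^2}\frac W\rho=-3t\rho\chi^2+(2\dot q-3t\ddot q)\chi+2\frac d{dt}\big[(q-t\dot q)\chi\big].$$

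The function $q$ does not depend on $(s,\sigma)$. By (4.3), the last two terms therefore integrate to zero, and
$$\frac{d^2}{dt^2}\frac a{1-z}=-3t\int\rho\chi^2\,s\,dm\le0.\qquad∎$$

**Proof of Theorem 3.1.** A nonnegative concave function $a$ on a segment satisfies $a(y_t)\ge t\,a(y)$. So Lemma 4.3 implies (2.1), and Lemmas 2.2 and 4.2 complete the proof. ∎

**Proof of Corollary 3.1.** Up to affine maps, Example 2.1 covers intervals and planar sets that contain a line. Suppose that $C\subset\mathbb R^2$ contains no line and $0\in C^0$. Choose $b$ having positive inner product with every nonzero recession direction of $C$. After scaling $b$, the function $\ell(y):=1+\langle b,y\rangle$ is at least a positive multiple of $1+\|y\|$ on $C$.

The map $\pi(y):=y/\ell(y)$ sends $C^0$ onto the interior of a convex body, and $\partial C$ into its boundary. Let $\tilde g$ be admissible on that body. Then $\ell\cdot(\tilde g\circ\pi)$ is continuous and strictly convex on $C$, being a perspective transform of $\tilde g$. Lemma 2.1 gives B1, B6 and Q. ∎

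## 5 Analysis of the Counterexample

The function $\phi$ is even, convex and 1-Lipschitz. It satisfies $\phi(0)=1/2$ and $\phi(z)\ge|z|$, with equality for $|z|\ge2$. Conditioning on the first term of the random sum gives
$$\phi(z)=\frac{3z+1}4+\frac\varepsilon4\,\phi\Big(\frac{z-1}\varepsilon\Big)\qquad(z\ge0).$$
Put $d(y):=y_2-\phi(y_1)$ and $o:=(0,R)$, and define the contractions
$$T_\pm y:=(\pm1,1)+\frac\varepsilon4J_\pm y,\qquad J_\pm:=\begin{pmatrix}4&0\\ \pm3&1\end{pmatrix}.$$
Then
$$d(T_\pm y)=\frac\varepsilon4\,d(y)\quad(y\in K),\qquad T_\pm K\subset K\cap\{y_2\le2\}.\tag{5.1}$$
For a $C^2$ function $u$ on $K^0$, let
$$u_\pm:=\frac4\varepsilon\,u\circ T_\pm,\qquad\Lambda(u):=\partial_{11}u(o)+256\,\partial_{22}u(o).$$

**Lemma 5.1** *Let $u$ be convex and $C^2$ on $K^0$, and suppose that*
$$t\,\nabla^2u(y_t)\preceq\nabla^2u(y)\qquad(x\in K,\ y\in K^0,\ 0<t\le1).\tag{5.2}$$
*Then $\min\{\Lambda(u_+),\Lambda(u_-)\}\le0.987\,\Lambda(u)$.*

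**Proof.** Write $M:=\nabla^2u$ and $M_\pm:=\nabla^2u_\pm$. For $y\in K^0$, set
$$y':=T_\pm y,\qquad\lambda:=d(y')/R,\qquad x:=y'+\lambda(y'-o).$$
Since $\phi$ is 1-Lipschitz and $|y_1'|\le y_2'$, we have $d(x)\ge d(y')-\lambda R=0$. So $x\in K$. Also $y'=(1-t)x+to$ with $t=d(y')/(R+d(y'))$, and $d(y')\le1$. By (5.1) and (5.2),
$$d(y)M_\pm(y)\preceq(R+1)J_\pm^TM(o)J_\pm.\tag{5.3}$$

Fix a sign for which $M(o)[(\mp1,16)]\le\Lambda(u)$. Put $N:=M_\pm(o)$ and $v:=(\mp1,67)/4$. As $J_\pm v=(\mp1,16)$, inequality (5.3) yields
$$N[v]\le\frac{R+1}{R-1/2}\,\Lambda(u).$$
From $4|N_{12}|\le N_{11}+4N_{22}$ we get $16N[v]\ge65(67N_{22}-N_{11}/2)$. Hence
$$\Lambda(u_\pm)\le\frac{64}{65}N[v]+3(N_{11}-4N_{22}).\tag{5.4}$$

It remains to bound the last term. The function $u_\pm$ inherits (5.2). Thus, for $x\in K^0$ and $t<1$,
$$y\mapsto\frac{(1-t)u_\pm(x)+tu_\pm(y)-u_\pm(y_t)}{1-t}$$
is convex. Letting $t\to1$ shows that $D_{u_\pm}(x,\cdot)$ is convex, so its gradient $M_\pm(y)(y-x)$ is monotone.

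Take $L:=R^2/4$, $x:=o+L(1,2)$ and $y:=o+L(-1,2)$. Both points are in $K^0$, and $d(y)\ge L$. Monotonicity between $o$ and $y$ gives
$$N_{11}-4N_{22}\le\langle M_\pm(y)(-2,0),(-1,2)\rangle\le5\|M_\pm(y)\|\le\frac{130(R+1)}L\,\Lambda(u).$$
The last step uses (5.3), $\|J_\pm\|^2\le26$ and $\|M(o)\|\le\Lambda(u)$. By (5.4),
$$\Lambda(u_\pm)\le\Big(\frac{64}{65}\cdot\frac{R+1}{R-1/2}+\frac{1560(R+1)}{R^2}\Big)\Lambda(u)\le0.987\,\Lambda(u).\qquad∎$$

Admissibility passes to affine sections that meet the interior, so it suffices to prove Theorem 3.2 for $n=3$. From now on, suppose that $g(y,h)$ is admissible on $C=K\times[-1,1]$. Define
$$u(y):=\min_hg(y,h),\qquad H(y):=\arg\min_hg(y,h).$$
By B2, $u$ and $H$ are continuous on $K$, and $u$ is convex.

Subtracting a multiple of $h$ from $g$, we may assume that $H$ vanishes at the fixed point of $T_+$. Then $|H|\le1/4$ on $T_+^{k_0}K$ for some $k_0\ge1$. On the interior of this set, the implicit function theorem shows that $u$ is $C^2$ and
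$$\nabla g(y,H(y))=(\nabla u(y),0).\tag{5.5}$$
It also shows that $\nabla^2u(y)^{-1}$ is the upper left $2\times2$ block of $\nabla^2g(y,H(y))^{-1}$.

Let $\mathcal U$ be the family of compositions $U=T_+^{k_0}T_{\sigma_1}\cdots T_{\sigma_j}$, with length $|U|:=k_0+j$. Put $u_U:=(4/\varepsilon)^{|U|}u\circ U$, so that $u_{UT_\pm}=(u_U)_\pm$.

**Lemma 5.2** *Let $U_k\in\mathcal U$ and $|U_k|\to\infty$. A subsequence of $\nabla^2u_{U_k}/\Lambda(u_{U_k})$ converges, locally uniformly on $K^0$, to the Hessian of a convex $C^2$ function satisfying (5.2).*

**Proof.** Put $g_k(y,h):=g(U_ky,h)$, $H_k:=H\circ U_k$ and $M_k:=\nabla^2(u\circ U_k)$. Let $\omega_k$ and $\delta_k$ be the oscillations of $H_k$ and $u\circ U_k$ on $K$. Both tend to zero, by continuity.

Each $g_k$ satisfies B1 and Q on $C^0$, and hence (2.1). Denote its norms by $|\cdot|_{k,(y,h)}$, and set
$$\nu_k(y,\xi):=|(\xi,0)|_{k,(y,H_k(y))}=\big(M_k(y)^{-1}[\xi]\big)^{1/2}.$$

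We first record two consequences of (2.1), valid for $y\in K^0$ and $|h|,|h'|\le1/2$:
$$|e_3|_{k,(y,h)}\le c_0,\qquad|(\xi,0)|_{k,(y,h)}\le(1+|h-h'|)\,|(\xi,0)|_{k,(y,h')}.\tag{5.6}$$
Here $c_0$ is independent of $k$. To prove the first, choose $t_0>0$ such that, for every $y\in K^0$, we can write $o=(1-t_0)x+t_0y$ with $x\in K$. Then $t_0|e_3|^2_{(y,h)}\le|e_3|^2_{(o,h)}$ for $g$, and $|e_3|_{k,(y,h)}=|e_3|_{(U_ky,h)}$. For the second, apply (2.1) on the vertical segment from $(y,h)$ through $(y,h')$ to $(y,\pm1)$. On this segment $1/t\le1+2|h-h'|$.

Now let $x,y\in K^0$, $\xi\in\mathbb R^2$ and $0<\lambda\le1/4$. We use the third variable to meet the orthogonality requirement in (2.1). Put
$$\hat y:=(y,H_k(y)),\qquad\hat x:=(x,H_k(y)+\lambda),\qquad\hat\xi:=(\xi,\langle\xi,y-x\rangle/\lambda).$$
Then $\hat\xi\perp\hat y-\hat x$, so $\sqrt t\,|\hat\xi|_{k,\hat y}\le|\hat\xi|_{k,\hat y_t}$. The third coordinate of $\hat y_t$ lies in $[-1/2,1/2]$ and is within $\lambda+\omega_k$ of $H_k(y_t)$. The triangle inequality and (5.6) give
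$$\sqrt t\,\nu_k(y,\xi)\le(1+\lambda+\omega_k)\,\nu_k(y_t,\xi)+\frac{2c_0\operatorname{diam}K}\lambda\,\|\xi\|.\tag{5.7}$$

We next show that the last term is negligible. The function $u(U_ky)-2\delta_k\|y-o\|^2$ attains its maximum over the closed unit disc about $o$ at an interior point $y^k$. There $M_k(y^k)\preceq4\delta_kI$, so $\nu_k(y^k,\xi)\ge\|\xi\|/(2\sqrt{\delta_k})$.

Fix a compact set $S\subset K^0$ containing $o$. For some $t>0$ independent of $k$, every point of $S$ has the form $(1-t)x+ty^k$ with $x\in K^0$. Hence (5.7), with $\lambda=1/4$, implies
$$\gamma_k:=\min\{\nu_k(y,\xi):y\in S,\ \|\xi\|=1\}\to\infty.$$
For large $k$, apply (5.7) again with $\lambda=\gamma_k^{-1/2}$. Squaring and inverting the quadratic forms, we find $\eta_k\to0$ such that
$$t\,M_k(y_t)\preceq(1+\eta_k)M_k(y)\qquad(x,y\in K^0,\ y_t\in S).\tag{5.8}$$

If $0<\varrho<\operatorname{dist}(S,\partial K)$, it follows that
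$$M_k(y')\preceq(1+\eta_k)(1+\|y-y'\|/\varrho)\,M_k(y)\qquad(y,y'\in S).$$
So the matrices $M_k/\Lambda(u\circ U_k)=\nabla^2u_{U_k}/\Lambda(u_{U_k})$ are uniformly bounded on $S$. Their increments are $O(\eta_k+\|y-y'\|)$. Since each is continuous and $\eta_k\to0$, they are equicontinuous.

The Arzelà–Ascoli theorem and a diagonal argument give a locally uniform limit. After subtracting affine parts at $o$, the corresponding functions converge locally in $C^2$. Their limit satisfies (5.2) by (5.8), first for $x\in K^0$ and then, by continuity, for $x\in K$. ∎

**Proof of Theorem 3.2.** There is a constant $c_1$ such that every sufficiently long $U\in\mathcal U$ satisfies
$$\min_\pm\Lambda(u_{UT_\pm})\le0.99\,\Lambda(u_U),\qquad\max_\pm|\partial_2u_U(T_\pm o)-\partial_2u_U(o)|\le c_1\Lambda(u_U).\tag{5.9}$$
Indeed, suppose the first inequality failed for arbitrarily long $U$. Lemma 5.2 would then produce a limit contradicting Lemma 5.1. The second inequality holds because, by Lemma 5.2, the normalized Hessians cannot be unbounded on the segments $[o,T_\pm o]$ as $|U|\to\infty$.

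Start from a sufficiently long $U_0$. Choose $U_{k+1}=U_kT_\pm$ with the sign attaining the minimum in (5.9), and put $o^k:=U_ko$. Since $J_\pm e_2=e_2$, we have $\partial_2u_U=(\partial_2u)\circ U$. Therefore
$$|\partial_2u(o^{k+1})-\partial_2u(o^k)|\le c_1\,0.99^k\Lambda(u_{U_0}),$$
and $\partial_2u(o^k)$ is bounded. The points $o^k+(\pm1,1)$ belong to $K$, so convexity gives
$$|\partial_1u(o^k)|+\partial_2u(o^k)\le\max_Ku-\min_Ku.$$
By (5.5), the gradients $\nabla g(o^k,H(o^k))$ are bounded.

On the other hand, the sets $U_kK$ are nested and shrink to a point, and $d(o^k)\to0$ by (5.1). Thus $(o^k,H(o^k))$ converges to a point of $\partial C$. This contradicts B6. ∎

## 6 Concluding Remarks

The assumptions on $g$ used in [7, Theorem 4.2] can be met on every planar feasible set, but not on every convex body in $\mathbb R^n$ for $n\ge3$. Existence is not even preserved by products, since both factors of $K\times[-1,1]$ carry admissible functions.

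The planar theorem needs quasiconvexity, as opposed to the convexity of $D_g(x,\cdot)$ found in the earlier examples. If $K$ carried an admissible function with every $D_g(x,\cdot)$ convex, adding the entropy of an interval would contradict Theorem 3.2.

Theorem 3.1 also has a consequence for optimal transport. Its concavity assertion is the weak Ma–Trudinger–Wang condition for the cost $g^*(x-y)$, where $g^*$ is the Fenchel conjugate. Khan and Zhang [9] identified this condition with a curvature inequality, and rotationally symmetric examples appear in [10]. Here $g^*$ is smooth and differs from the support function of $C$ by at most $\max|g|$. Taking $C$ to be a dual unit ball shows that every norm on the plane is a uniform limit of smooth costs $\delta g^*(\cdot/\delta)$ that satisfy the condition.

Theorem 3.2 uses the continuity of $g$ on the closed set, as required by B2. It does not cover barriers that are infinite on $\partial C$. Nor does it assert that the algorithm of [7] fails on $K\times[-1,1]$. It shows that no choice of Bregman function brings this set within the hypotheses of the convergence theorem for that algorithm in [7].
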